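\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp $\log m$ and $(\log\log m)^2$ error inflation of Simes-based true discovery proportion bounds under orthant regression dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swanson's simultaneous true discovery proportion (TDP) bounds for the difference between two smooths rest on the Simes inequality, which he justifies by a form of positive regression dependence involving only upper orthants. We determine how much coverage conditions of this kind can give. For $m$ uniform p-values, the worst-case error probability under the upper orthant condition is $(1+o(1))\min\{1,\alpha\log m\}$, the same as under no assumption. The condition also fails for some multivariate $\chi^2$ laws of generalized Wishart type, although all of these satisfy its lower orthant counterpart. Our main result is that under the lower orthant condition, alone or together with the upper one, the worst-case error has exact order $\min\{1,\alpha(\log\log m)^2\}$. The upper bound is a maximal inequality of Rademacher--Menshov type. The matching example is regression dependent for every monotone function that is supermodular or submodular, yet with probability tending to one it yields a TDP bound tending to one on a region without any true difference. For large $m$ these examples are not of generalized Wishart type. They mark the limits of the dependence conditions, not of the procedure in the Gaussian model.
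\end{abstract}

\section{Introduction}

Closed testing with Simes local tests gives lower confidence bounds on the true discovery proportion (TDP) of all sets of hypotheses at once \citep{gs,goeman}. \citet{swanson} uses this to localize where two smooths differ, with one Wald statistic for each of $m$ knot-defined intervals. The coverage of such bounds depends on a single fact, the inequality of \citet{simes} for the true null p-values.

Much is known about that inequality. It holds under total positivity \citep{sarkar} and under positive regression dependence on subsets (PRDS), which requires the conditional probability of \emph{every} increasing event to grow with each null statistic \citep{by}. \citet{finner} examine further dependence models. Without assumptions the error can be inflated by a factor of about $\log m$ \citep{hommel}, while negative lower orthant dependence of the p-values limits the factor to $3.4$ \citep{crw}. For Wald statistics built from jointly Gaussian estimates with known covariance, \citet[Theorem 3.5]{wei} recently obtained the factor $e$. Whether the factor there is $1$ is open even for one degree of freedom \citep{zhang}.

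Swanson's argument raises a question that these results leave unanswered. Under the name PRDS he states a weaker condition, in which only upper orthants $\{T_i>t_i \text{ for all } i\ne k\}$ are required to become more likely as $T_k$ grows. Such a condition is attractive because it can be read from a joint survival function. One would like to know how much of the Simes inequality it retains, and whether lower orthants do better.

We answer both questions. The upper orthant condition retains nothing to first order: Hommel's factor is attained with its leading constant. We also show that the condition does not hold for every multivariate $\chi^2$ law of generalized Wishart type, contrary to Theorem 2 of \citet{swanson}. What these laws do satisfy is the lower orthant condition. For that condition the worst-case factor is neither bounded nor logarithmic. It has exact order $(\log\log m)^2$, and assuming both conditions does not reduce it.

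The iterated logarithm has a simple source. The Simes test inspects about $\log m$ scales of p-values. Under independence the normalized counts at these scales form a martingale \citep{sts}, and under PRDS they form a demimartingale in the sense of \citet{nw}, so that looking at all scales costs nothing. Lower orthants imply only that a transform of the counts obeys the second moment bounds of an orthogonal series. For orthogonal series the price of a maximum is the squared logarithm of the number of terms \citep{rad,men}. The main difficulty is to show that this price is really paid, since an example must respect all orthants in all dimensions simultaneously.

In Section \ref{sec:methods} we state the conditions, check them for multivariate $\chi^2$ statistics, and describe a construction of dependent p-values. In Section \ref{sec:results} we give the sharp error bounds and extend them to other local tests. Section \ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

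\section{Methods}\label{sec:methods}

\subsection{Background}

Suppose two strata are modelled with B-splines of degree $d$ on common knots, possibly with additional fixed effects. The smooths agree on the $k$th knot-defined interval exactly when $d+1$ consecutive coefficient differences vanish. Let $T_k$ be the Wald statistic for this hypothesis and $p_k$ its p-value, $1\le k\le m$. With Gaussian outcomes, known dispersion and no penalty, the null statistics are exactly multivariate $\chi^2$ of \emph{generalized Wishart type}. This means that they can be written $\|\Pi_kG\|^2$ for orthogonal projections $\Pi_k$ and one standard Gaussian vector $G$.

Throughout, null p-values are exactly uniform, and $T_k$ is a continuous strictly decreasing function of $p_k$. We write $p_{(r)}$ for the $r$th smallest p-value and $N(t)=\#\{i:p_i\le t\}$. Logarithms are natural unless a base is shown.

\subsection{True discovery proportion bounds and the Simes test}

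The Simes test rejects at level $\alpha$ if $p_{(r)}\le r\alpha/m$ for some $r$. The resulting lower bound on the number of true discoveries in an index set $R$ is
\begin{equation}\label{eq:phi}
\phi_\alpha(R)=\max_{1\le u\le \#R}\bigl(1-u+\#\{i\in R:h_\alpha p_i\le u\alpha\}\bigr),
\end{equation}
where $h_\alpha\le m$ is the size of the largest set not rejected by its Simes test \citep{goeman}. The TDP bound is $\phi_\alpha(R)/\#R$.

All bounds are correct unless the Simes test rejects the set of true nulls \citep{gs}. If every null is true, a Simes rejection makes at least one bound wrong. An upper bound on the size of the Simes test that increases with $m$ therefore bounds the probability of any overestimated TDP, whatever the non-null p-values are. A lower bound on the size is an attained probability of overestimation.

\subsection{Orthant regression dependence and multivariate $\chi^2$ statistics}

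Write $T_{\setminus k}$ for $T=(T_1,\dots,T_m)$ without its $k$th element. Inequalities between vectors are element-wise, and a conditional expectation is called monotone if it has a monotone version. A function $g$ is supermodular if $g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)$, and submodular if $-g$ is supermodular.

\medskip\noindent
{\bf Definition 1.} {\it The statistics, or their p-values, satisfy
\begin{itemize}
\item[{\rm(U)}] if $P(T_{\setminus k}>t\mid T_k=s)$ is non-decreasing in $s$ for all $k$ and $t$;
\item[{\rm(L)}] if $P(T_{\setminus k}\le t\mid T_k=s)$ is non-increasing in $s$ for all $k$ and $t$;
\item[{\rm(U$^*$)}] if $E[g(T_{\setminus k})\mid T_k=s]$ is non-decreasing in $s$ for all $k$ and all bounded, Borel, non-decreasing, supermodular $g$;
\item[{\rm(L$^*$)}] if the same holds with submodular in place of supermodular.
\end{itemize}}

Condition (U) is the one stated by Swanson. The indicator of an upper orthant is supermodular, and the indicator of the complement of a lower orthant is submodular. Thus (U$^*$) implies (U), (L$^*$) implies (L), and PRDS implies all four. Our upper bounds assume only unstarred conditions, whereas our examples satisfy the starred ones.

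\begin{lemma}\label{lem:chi}
\begin{itemize}
\item[(a)] Every multivariate $\chi^2$ law of generalized Wishart type satisfies {\rm(L)}.
\item[(b)] For every $v\ge1$, some such law with three components, each on $v$ degrees of freedom, violates {\rm(U)}. For every degree $d$, {\rm(U)} is violated by the null statistics $T_k$ of an unpenalized Gaussian spline regression with known dispersion and suitable fixed effects.
\end{itemize}
\end{lemma}

Part (a) is a classical convexity argument, of the kind used by \citet{sidak} and \citet{wei}. It contains the statement that each $T_i$ is stochastically increasing in each $T_k$, which is what the proof in \citet{swanson} establishes. Part (b) shows that the passage from pairs to upper orthants is not possible. For $v=1$, failure of full PRDS was already known \citep{yek,zhang}.

\subsection{A construction of dependent p-values}\label{sec:con}

Our examples are conditionally independent and identically distributed given a random step density. Take cut points $1=t_0>t_1>\dots>t_J>t_{J+1}=0$, and let $B_j=(t_{j+1},t_j]$ have length $\beta_j$. For $y=(y_1,\dots,y_J)\ge0$ with $\sum_{j\ge1}\beta_jy_j\le1$, put
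\[
y_0=\Bigl(1-\sum_{j\ge1}\beta_jy_j\Bigr)\Big/\beta_0 ,
\]
and let $f_y$ be the density equal to $y_j$ on $B_j$, $0\le j\le J$. The vector $\one=(1,\dots,1)$ gives the uniform density.

\begin{enumerate}
\item[{\bf Step 1}] Choose $J\ge2$, $0<\eta\le1/2$, $M\ge1$, and a random vector $W\in[0,M]^J$ with $EW=\one$, called the \emph{core}.
\item[{\bf Step 2}] Set $\varepsilon=\eta/(16JM)$ and choose any cut points with $t_1\le\varepsilon$. Define
\[
y^-_j=\tfrac12(1-j/J),\qquad y^+_j=\{1-(1-\varepsilon)y_j^-\}/\varepsilon,\qquad 1\le j\le J .
\]
\item[{\bf Step 3}] Independently of $W$, let $\Lambda$ be $W$, $y^-$ or $y^+$ with probabilities $1-\eta$, $\eta(1-\varepsilon)$ and $\eta\varepsilon$.
\item[{\bf Step 4}] Given $\Lambda$, draw $p_1,\dots,p_m$ independently from $f_\Lambda$.
\end{enumerate}

The core causes the false rejections. The vectors $y^\pm$ supply a small amount of strictly positive dependence, which must outweigh any negative dependence due to the core.

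We use two cores. The \emph{point core} has $M=J$, with one uniformly chosen element equal to $J$ and the others zero. It is a version of the extremal configuration of \citet{hommel}. For the \emph{logarithmic core}, let $\zeta$ be uniform on the circle $\mathbb R/\mathbb Z$, with distance $\rho\in[0,1/2]$, and put
\begin{equation}\label{eq:core}
S(x)=\{2-\log(x+1/J)\}^2\quad(0\le x\le1),\qquad W_j=w+A\,S\bigl(\rho(j/J,\zeta)\bigr).
\end{equation}
Here $A=\eta/C_1$ for an absolute constant $C_1$, the constant $w$ makes $EW_j=1$, and $M=1+S(0)$. A randomly located logarithmic peak is also the mechanism behind the divergent orthogonal series of \citet{men}.

\begin{lemma}\label{lem:con}
Let $m\ge2$.
\begin{itemize}
\item[(a)] For every core, the p-values of Steps 1--4 are uniform and satisfy {\rm(U$^*$)}.
\item[(b)] For a suitable absolute constant $C_1$, \eqref{eq:core} defines a core, and the resulting p-values also satisfy {\rm(L$^*$)}.
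\end{itemize}
\end{lemma}

Briefly, a supermodular function gives so much weight to the rare vector $y^+$ that the core is invisible to it. A submodular function may saturate long before $y^+$, and then the core must nearly cancel on its own. The two slopes of the peak contribute with opposite signs. We show that what remains is bounded by the increase of the function along a single monotone path, uniformly in $J$.

\section{Results}\label{sec:results}

For $0<\alpha<1$, let $\err_{\rm U}(m,\alpha)$ be the supremum of the rejection probability of the level $\alpha$ Simes test over all vectors of $m$ uniform p-values satisfying (U). Define $\err_{\rm L}$ in the same way for (L), and $\err_{\rm UL}$ for both conditions together.

\subsection{Upper orthants}

\begin{theorem}\label{thm:U}
There is an absolute $m_0$ such that, for all $m\ge m_0$ and $0<\alpha<1$,
\[
\Bigl(1-\frac{12\log\log m}{\log m}\Bigr)\min\{1,\alpha\log m\}\le \err_{\rm U}(m,\alpha)\le\min\Bigl\{1,\alpha\sum_{r=1}^m\frac1r\Bigr\}.
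\]
The lower bound is reached by exchangeable p-values satisfying {\rm(U$^*$)}.
\end{theorem}

The upper bound is Hommel's and holds under any dependence. So (U) cannot take the place of PRDS in the theorem of \citet{by}, and to first order it does not reduce the correction needed under arbitrary dependence.

\subsection{Lower orthants}

\begin{theorem}\label{thm:L}
There is an absolute $c>0$ such that, for all $m\ge3$ and $0<\alpha<1$,
\[
c\min\{1,\alpha(\log\log m)^2\}\le\err_{\rm UL}(m,\alpha)\le\err_{\rm L}(m,\alpha)\le 11\,\alpha\,\{1+\log_2(1+\log_2m)\}^2 .
\]
The lower bound is reached by exchangeable p-values satisfying both {\rm(U$^*$)} and {\rm(L$^*$)}.
\end{theorem}

Dividing $\alpha$ by a multiple of $(\log\log m)^2$ thus restores simultaneous coverage whenever the null p-values satisfy (L), and no correction of smaller order does. Without a correction, the overestimate of the TDP can be almost as large as possible.

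\begin{corollary}\label{cor:tdp}
There is an absolute $C$ with the following property. For all large $m$ there are $m$ true null p-values satisfying {\rm(U$^*$)} and {\rm(L$^*$)} such that, with probability at least $1-C/\log\log m$, some set $R=\{i:p_i\le t\}$ has $\#R\ge m^{1/3}/2$ and
\[
\frac{\phi_\alpha(R)}{\#R}\ge1-\frac{C}{\alpha\log\log m}\qquad\text{for all }0<\alpha<1 .
\]
\end{corollary}

Swanson's highlighted regions are sets of this form. For fixed $\alpha$ and large $m$, a region with a TDP bound above $0.9$ then exists with probability near one, although its actual TDP is zero. A quantile transformation gives the statistics exact $\chi^2_{d+1}$ margins.

\subsection{Other local tests}

One might hope to avoid these factors by replacing the linear critical values of the Simes test. The next result shows that the loss is determined by the number of scales inspected. For integers $m\ge r_1>\dots>r_n\ge1$ with $r_j\ge2r_{j+1}$, and for $0<a\le1$, define
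\[
\mathcal C(a)=\{p_{(r_j)}\le ar_j/m\text{ for some }j\}.
\]
Set $\Theta(n)=n$ for the class (U). Set $\Theta(n)=(1+\log n)^2$ for the class (L) and for the class satisfying both conditions.

\begin{theorem}\label{thm:ranks}
There is an absolute $c>0$ such that, in each of the three classes of uniform p-values and for all $m\ge2$, ranks and $a$ as above,
\[
c\min\{1,a\Theta(n)\}\le\sup P(\mathcal C(a))\le11\,a\,\Theta(n).
\]
The lower bounds are reached by exchangeable p-values satisfying the corresponding starred conditions.
\end{theorem}

Now consider any non-randomized test that is symmetric in the p-values and monotone, meaning that it continues to reject when p-values are lowered. Let $c_r$ be the supremum of those $t$ for which it rejects the vector with $r$ entries equal to $t$ and the rest equal to $1$, with $\sup\emptyset=0$. Call $mc_r/r$ its \emph{slope} at rank $r$. All slopes of the Simes test equal $\alpha$.

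\begin{corollary}\label{cor:tests}
Let $c$ be as in Theorem \ref{thm:ranks}. If a symmetric monotone test has level $\alpha<c$ throughout one of the three classes, then the $n$th largest of its slopes at the ranks $1,2,4,\dots$ is at most $\alpha/\{c\,\Theta(n)\}$.
\end{corollary}

At half or more of these ranks, such a test therefore loses a factor of order $\log m$ under (U), and of order $(\log\log m)^2$ under (L). The corrected Simes test loses no more than this at any rank.

\section{Discussion and Extensions}\label{sec:disc}

We have determined the coverage that follows from regression dependence on orthants. The two directions look symmetric in Definition 1 but behave very differently, and the useful one is the one that Wald statistics satisfy. Under the global null, the false discovery rate of the Benjamini--Hochberg procedure equals the size of the Simes test, so the lower bounds of Theorems \ref{thm:U} and \ref{thm:L} apply to that procedure too.

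These results do not show that Swanson's procedure undercovers in the Gaussian model. For laws of generalized Wishart type the error is at most $e\alpha$ by \citet{wei}, whose proof uses symmetric convex sets that are not orthants. Theorem \ref{thm:L} shows that some such additional information is indispensable. No bound $C\alpha$ with $C$ independent of $m$ follows from the margins and the four conditions of Definition 1.

We have not optimized constants. The correction in Theorem \ref{thm:L} is smaller than Hommel's only for astronomically large $m$, and should be read as an order of growth. Its sharp constant remains to be found. Our counterexample to (U) in the spline model uses fixed effects, and we do not know whether (U) holds for equally spaced knots and a uniform covariate without them.

\section{Supporting Material}

Appendix S1 proves Lemma \ref{lem:chi}, S2 the upper bounds, S3 Lemma \ref{lem:con}, and S4 the lower bounds and corollaries.

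\clearpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Orthants and multivariate $\chi^2$ of generalized Wishart type}

\begin{proof}[{\bf Proof of Lemma \ref{lem:chi}}]
(a) The set $K=\{x:\|\Pi_ix\|^2\le t_i\text{ for all }i\ne k\}$ is convex and symmetric. Given $\|\Pi_kG\|=r$, we have $G=r\theta+G^\perp$, where $\theta$ is uniform on the unit sphere of the range of $\Pi_k$, and $G^\perp$ is an independent standard Gaussian vector on the orthogonal complement. Marginals of log-concave functions are log-concave \citep{prek}. Hence, for fixed $\theta$, the function $r\mapsto P(r\theta+G^\perp\in K)$ is log-concave on $\mathbb R$. It is also even, so it is non-increasing for $r\ge0$. Averaging over $\theta$ gives (L).

(b) Let $\xi,\xi'$ be independent $N(0,I_v)$ vectors and put
\[
Q_1=\|\xi\|^2,\qquad Q_2=\|\xi'+\xi\|^2/2,\qquad Q_3=\|\xi'-\xi\|^2/2 .
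\]
Let $F$ be the complement of $\{Q_2>1/32,\ Q_3>1/32\}$. It is the event that $\xi'$ lies in one of the two balls of radius $1/4$ centred at $\pm\xi$. Let $\omega$ be $(2\pi)^{-v/2}$ times the volume of one such ball.

If $\|\xi\|\le1/(16v)$, both balls lie in the ball of radius $\{1+1/(4v)\}/4$ about the origin. If $1/4<\|\xi\|\le1/2$, they are disjoint and lie within distance $3/4$ of the origin. Therefore
\begin{equation}\label{eq:cex}
P\Bigl(F\Bigm|\sqrt{Q_1}\le\tfrac1{16v}\Bigr)\le e^{1/4}\omega<2e^{-9/32}\omega\le P\Bigl(F\Bigm|\tfrac14<\sqrt{Q_1}\le\tfrac12\Bigr),
\end{equation}
which contradicts (U). Multiply each of the three underlying standard Gaussian vectors by $\sqrt{1-\delta^2}$ and add independent $N(0,\delta^2I_v)$ noise. By continuity, the strict inequality between the two probabilities in \eqref{eq:cex} persists for small $\delta>0$. This gives an example whose $3v\times3v$ covariance matrix $\Sigma$ is positive definite.

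For the regression, take $v=d+1$ and a B-spline design matrix $Z$ of full column rank, with $q\ge3v$ columns and at least $2q$ rows. Let $V$ be a positive definite $q\times q$ matrix with leading block $\Sigma$. For large $\tau$ there is an invertible $B$ with $\tau V-(Z^TZ)^{-1}=(B^TB)^{-1}$. Let $Z_\perp$ have $q$ orthonormal columns orthogonal to those of $Z$, and use the fixed effects matrix $X=Z+Z_\perp B$. Since
\[
Zb+X\beta=Z(b+\beta)+Z_\perp B\beta,
\]
the least squares estimate of $b$ has covariance $(Z^TZ)^{-1}+(B^TB)^{-1}=\tau V$ at unit dispersion. Use this design in both strata, with equal smooths. Then $(T_1,T_{v+1},T_{2v+1})$ has the law just constructed. Condition (U) passes to subvectors, so it fails for $T$.
\end{proof}

\section{A maximal inequality under the lower orthant condition}

\begin{lemma}\label{lem:max}
Let $m$ uniform p-values satisfy {\rm(L)}. Let $1\ge t_1>\dots>t_n>0$, $Y_j=N(t_j)/(mt_j)$ and $q=1+\lfloor\log_2n\rfloor$. Then for every $\lambda>0$,
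\[
P\Bigl(\max_{j\le n}Y_j\ge\lambda\Bigr)\le\frac{5.1\,q^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
For $0<z<1$ write
\[
z^{N(t)}=\prod_{i=1}^m\bigl(z+(1-z)1\{p_i>t\}\bigr).
\]
The product over $i\ne k$ is a non-negative combination of indicators of events $\{p_i>t\text{ for all }i\in I\}$, which are lower orthants for the statistics. By (L), its conditional expectation given $p_k=s$ is non-decreasing in $s$. The $k$th factor is non-negative and non-decreasing in $s$ as well. So $E[z^{N(t)}\mid p_k=s]$ is non-decreasing in $s$, and so is its average over $(0,s]$. Averaging over $k$, we find that
\[
s\longmapsto E\Bigl[\frac{N(s)}{ms}\,z^{N(t)}\Bigr]\quad\text{is non-decreasing.}
\]
Put $X_j=1-e^{-Y_j/\lambda}$ and $X_0=Y_0=0$. Take $t=t_i$ and $z=e^{-1/(\lambda mt_i)}$, and use $EY_j=1$ for $j\ge1$. This gives
\begin{equation}\label{eq:drift}
E[(Y_j-Y_i)X_i]\ge0,\qquad0\le i<j\le n,
\end{equation}
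the case $i=0$ being trivial.

Let $\psi(y)=y-\lambda(1-e^{-y/\lambda})$ for $y\ge0$. Then $\psi'(Y_j)=X_j$, $0\le\psi(y)\le y$ and $0\le\lambda\psi''\le1$. For $y,y'\ge0$, in either order,
\begin{align*}
\psi(y')-\psi(y)-\psi'(y)(y'-y)&=\int_y^{y'}\{\psi'(u)-\psi'(y)\}\,du\\
&\ge\lambda\int_y^{y'}\{\psi'(u)-\psi'(y)\}\psi''(u)\,du=\frac\lambda2\{\psi'(y')-\psi'(y)\}^2 .
\end{align*}
With $v_j=E\psi(Y_j)$, this and \eqref{eq:drift} yield
\begin{equation}\label{eq:inc}
E(X_j-X_i)^2\le\frac2\lambda(v_j-v_i),\qquad 0\le i<j\le n .
\end{equation}
In particular $0=v_0\le v_1\le\dots\le v_n\le1$.

We finish with the dyadic argument of Rademacher and Menshov. For $0\le l<q$ let
\[
\Delta_l=\sum_{u\ge0:\,(u+1)2^l\le n}\bigl(X_{(u+1)2^l}-X_{u2^l}\bigr)^2 .
\]
By \eqref{eq:inc} and telescoping, $E\Delta_l\le2/\lambda$. The binary expansion of $j<2^q$ writes $X_j$ as a sum of these increments, with at most one for each $l$. The Cauchy--Schwarz inequality gives $\max_jX_j^2\le q\sum_l\Delta_l$, so $E\max_jX_j^2\le2q^2/\lambda$. Finally, $Y_j\ge\lambda$ implies $X_j\ge1-1/e$. Markov's inequality and $2(1-1/e)^{-2}<5.1$ complete the proof.
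\end{proof}

\begin{proof}[{\bf Proof of the upper bounds in Theorems \ref{thm:L} and \ref{thm:ranks}}]
For Theorem \ref{thm:L}, take $n=1+\lfloor\log_2m\rfloor$ and $t_j=\alpha2^{1-j}$. Suppose $p_{(r)}\le r\alpha/m$. Since $t_n/2<\alpha/m$, there is $j\le n$ with $t_j/2<r\alpha/m\le t_j$. Then $Y_j\ge r/(mt_j)>1/(2\alpha)$. Apply Lemma \ref{lem:max} with $\lambda=1/(2\alpha)$.

For Theorem \ref{thm:ranks}, take $t_j=ar_j/m$, so that $\mathcal C(a)=\{\max_jY_j\ge1/a\}$. Markov's inequality and a union bound give $P(\mathcal C(a))\le an$ under any dependence. Under (L), Lemma \ref{lem:max} gives the bound $5.1a(1+\log_2n)^2\le11a(1+\log n)^2$.
\end{proof}

\section{Dependence properties of the construction}

We keep the notation of Section \ref{sec:con}. Because $t_1\le\varepsilon$, $f_y$ is a density for every $y$ in the cube $[0,1/\varepsilon]^J$. We have
\begin{equation}\label{eq:order}
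0\le y^-\le\tfrac12\one\le M\one\le\tfrac1{2\varepsilon}\one\le y^+\le\tfrac1\varepsilon\one .
\end{equation}
The coordinate $y_0$ is affine in $y$ and equals $1$ at $y=\one$. Thus $EW_j=1$ and $(1-\varepsilon)y_j^-+\varepsilon y_j^+=1$ hold for $j=0$ too. It follows that $Ef_\Lambda=1$, so the p-values are uniform.

\subsection*{Reduction to a bound on the core}

Reversing the order in all coordinates preserves supermodularity and submodularity. So let $g$ be a bounded, Borel, non-increasing function of $m-1$ p-values, of one of these two types. We must show that $E[g(p_{\setminus k})\mid p_k=s]$ is non-increasing in $s$.

Let $G(y)$ be the expectation of $g$ when its arguments are independent with density $f_y$. This is a polynomial in $y$. We claim that on the cube, for all $1\le j,j'\le J$,
\begin{equation}\label{eq:signs}
\partial_jG\ge0,\qquad
\partial_j\partial_{j'}G\ \begin{cases}\ge0&\text{if $g$ is supermodular},\\ \le0&\text{if $g$ is submodular}.\end{cases}
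\end{equation}
To see this, write $p_i=t_{L_i+1}+V_i\beta_{L_i}$. Here $L_i\in\{0,\dots,J\}$ labels the bin containing $p_i$, and the $V_i$ are independent uniforms, independent of the labels. Averaging $g$ over the $V_i$ gives a function $\bar g$ of the labels. For fixed $V_i$, $p_i$ decreases with $L_i$. So $\bar g$ is non-decreasing, and it is supermodular or submodular when $g$ is.

Increasing $y_j$ moves probability from label $0$ to label $j$ at rate $\beta_j$. Let $\bar g_i(j)$ denote $\bar g$ with its $i$th argument set to $j$, and similarly for two arguments. Then
\begin{align*}
\partial_jG&=\beta_j\sum_iE_y[\bar g_i(j)-\bar g_i(0)],\\
\partial_j\partial_{j'}G&=\beta_j\beta_{j'}\sum_{i\ne i'}E_y[\bar g_{ii'}(j,j')-\bar g_{ii'}(j,0)-\bar g_{ii'}(0,j')+\bar g_{ii'}(0,0)].
\end{align*}
This proves \eqref{eq:signs}, including the case $j=j'$.

For $s\in B_j$ we have $E[g(p_{\setminus k})\mid p_k=s]=E[\Lambda_jG(\Lambda)]$, and we need this to be non-decreasing in $j$. Put $D=G(y^+)-G(y^-)\ge0$. For $0\le j<J$,
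\[
E[(\Lambda_{j+1}-\Lambda_j)G(\Lambda)]=(1-\eta)E[(W_{j+1}-W_j)G(W)]+\eta(1-\varepsilon)(y_j^--y_{j+1}^-)D .
\]
Now $1-\varepsilon\ge1/2$, $y_0^--y_1^-\ge1/2$, and $y_j^--y_{j+1}^-=1/(2J)$ for $j\ge1$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\bigl|E[(W_{j+1}-W_j)G(W)]\bigr|\le
\begin{cases}\eta D/4,&j=0,\\ \eta D/(4J),&1\le j<J.\end{cases}
\end{equation}
Neither side changes if a constant is added to $G$.

\subsection*{Supermodular functions}

\begin{proof}[{\bf Proof of Lemma \ref{lem:con}(a)}]
Normalize so that $G(0)=0$. By \eqref{eq:signs}, $u\mapsto G(u\one)$ is convex. Together with \eqref{eq:order}, this gives for all $y\in[0,M]^J$
\[
0\le G(y)\le G(M\one)\le2\varepsilon M\,G\bigl(\tfrac1{2\varepsilon}\one\bigr)\le2\varepsilon M\,G(y^+).
\]
Taking $y=y^-$ shows that $G(y^+)\le2D$. Each $W_j$, $0\le j\le J$, is non-negative with mean one. So each $E[W_jG(W)]$ lies in $[0,4\varepsilon MD]$. Since $4\varepsilon M=\eta/(4J)$, \eqref{eq:goal} follows.
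\end{proof}

\subsection*{Submodular functions}

The following estimate is where the square of the logarithm in \eqref{eq:core} is used.

\begin{lemma}\label{lem:int}
There is an absolute $C_0$ such that, for all $J\ge2$ and $b,x_0\in[0,1/2]$,
\[
K_b(x_0):=\int_{x_0}^{1/2}|S'(x)|\,\{S(|x-b|)-S(x+b)\}\,dx\le C_0\,S(x_0+b).
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Write $S=\ell^2$ with $\ell(x)=2-\log(x+1/J)$, which is decreasing and at least $1$ on $[0,1]$. Put $r=x/b$ and $\kappa(r)=\log\{(1+r)/|1-r|\}$. Then
\[
0\le\ell(|x-b|)-\ell(x+b)\le\kappa(r),\qquad 0\le\ell(x)-\ell(x+b)\le\log(1+1/r).
\]
Using $\ell\ge1$, we obtain
\begin{align*}
S(|x-b|)-S(x+b)&\le\ell(x+b)\,\kappa(r)\{2+\kappa(r)\},\\
|S'(x)|=\frac{2\ell(x)}{x+1/J}&\le\frac{2\ell(x+b)\{1+\log(1+1/r)\}}{x}.
\end{align*}
Multiply these and use $\ell(x+b)^2\le S(x_0+b)$ for $x\ge x_0$. The claim follows with
\[
C_0=2\int_0^\infty\{1+\log(1+1/r)\}\,\kappa(r)\{2+\kappa(r)\}\,\frac{dr}r .
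\]
This integral is finite, since $\kappa(r)$ is $O(r)$ at zero, is $O(1/r)$ at infinity, and has a logarithmic singularity at $1$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:con}(b)}]
Take $C_1=\max\{4C_0,240\}$. For every point $z$ of the circle,
\[
\mu:=E\,S(\rho(z,\zeta))\le2\int_0^{1/2}(2-\log x)^2dx=(3+\log2)^2+1<15 .
\]
So $w=1-A\mu\in[1/2,1]$ and $W\in[w,M]^J$. Hence $W$ is a core. By \eqref{eq:order} and \eqref{eq:signs}, the values of $G$ on $[w,M]^J$ lie between $G(y^-)$ and $G(y^+)$.

\emph{The case $j=0$.} For $l\ge1$ we have $E|W_l-1|\le2A\mu\le30A$. Also
\[
W_0-1=-\sum_{l\ge1}\beta_l(W_l-1)/\beta_0,\qquad\sum_{l\ge1}\beta_l=t_1\le\beta_0,
\]
so $E|W_0-1|\le30A$. Subtracting the constant $G(y^-)$ from $G$, we get
\[
\bigl|E[(W_1-W_0)G(W)]\bigr|\le60AD\le\eta D/4 .
\]

\emph{The case $1\le j<J$.} Write $W=W(\zeta)$. The function $z\mapsto S(\rho(z,\zeta))$ is Lipschitz. For $0<x<1/2$, its derivative at $z$ is $\pm|S'(x)|$ when $\zeta=z\pm x$. By Fubini's theorem,
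\begin{equation}\label{eq:I}
E[(W_{j+1}-W_j)G(W)]=A\int_{j/J}^{(j+1)/J}I(z)\,dz,
\end{equation}
where
\[
I(z)=\int_0^{1/2}|S'(x)|\,\{G(W(z+x))-G(W(z-x))\}\,dx .
\]
We show that $|I(z)|\le C_0D$.

Fix $z$ and put $b_l=\rho(z,l/J)$. For $0\le x\le1/2$ define vectors $u(x),\bar u(x)\in[w,M]^J$ by
\[
u_l(x)=w+AS(x+b_l),\qquad\bar u_l(x)=w+AS(|x-b_l|).
\]
The triangle inequality gives $|x-b_l|\le\rho(l/J,z\pm x)\le x+b_l$. Therefore $u(x)\le W(z\pm x)\le\bar u(x)$.

Let $\gamma_l(x)=\partial_lG(u(x))\ge0$. By \eqref{eq:signs}, each partial derivative of $G$ is non-increasing in every coordinate. This has two consequences. First, $\gamma_l'\ge0$, because $u(x)$ decreases with $x$. Second,
\[
|G(W(z+x))-G(W(z-x))|\le G(\bar u(x))-G(u(x))\le\sum_l\gamma_l(x)\{\bar u_l(x)-u_l(x)\}.
\]
Insert this in $I(z)$ and integrate by parts, using $K_b(1/2)=0$. Then apply Lemma \ref{lem:int} in the form $AK_{b_l}\le C_0(u_l-w)$, and integrate by parts again:
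\begin{align*}
|I(z)|&\le-A\sum_l\int_0^{1/2}\gamma_lK_{b_l}'\,dx
=A\sum_l\Bigl[\gamma_l(0)K_{b_l}(0)+\int_0^{1/2}\gamma_l'K_{b_l}\,dx\Bigr]\\
&\le C_0\sum_l\Bigl[\gamma_l(0)\{u_l(0)-w\}+\int_0^{1/2}\gamma_l'\,(u_l-w)\,dx\Bigr]\\
&=C_0\Bigl[\sum_l\gamma_l(\tfrac12)\{u_l(\tfrac12)-w\}-\int_0^{1/2}\sum_l\gamma_lu_l'\,dx\Bigr].
\end{align*}
In the last line, the first sum is at most $G(u(\frac12))-G(w\one)$, again because the partial derivatives are non-increasing. By the chain rule, the integral equals $G(u(\frac12))-G(u(0))$. Hence
\[
|I(z)|\le C_0\{G(u(0))-G(w\one)\}\le C_0D .
\]
By \eqref{eq:I}, the left side of \eqref{eq:goal} is at most $AC_0D/J\le\eta D/(4J)$.
\end{proof}

\section{Lower bounds}

We first show that an example at one level gives examples at all smaller levels.

\begin{lemma}\label{lem:dil}
Let $p^\circ$ be a vector of uniform p-values and $0<\pi<1$. With probability $\pi$, independently of $p^\circ$, let $p=\pi p^\circ$. Otherwise let the $p_i$ be independent and uniform on $(\pi,1)$. Then the $p_i$ are uniform, and $p$ inherits each of {\rm(U$^*$)}, {\rm(L$^*$)} and exchangeability from $p^\circ$.
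\end{lemma}

\begin{proof}
Uniformity and exchangeability are immediate. If $g$ is non-increasing and supermodular, or non-increasing and submodular, then so is $x\mapsto g(\pi x)$. Thus $E[g(p_{\setminus k})\mid p_k=s]$ is non-increasing on $(0,\pi)$, where it is at least $g(\pi,\dots,\pi)$. On $(\pi,1)$ it is a constant no larger than $g(\pi,\dots,\pi)$.
\end{proof}

Suppose that $\mathcal C(a_0)$ has probability at least $\theta$ under some law satisfying one or both starred conditions. For $a\ge a_0$ we keep that law, and for $a<a_0$ we apply Lemma \ref{lem:dil} with $\pi=a/a_0$. In either case we obtain a law of the same kind with
\begin{equation}\label{eq:scale}
P(\mathcal C(a))\ge\theta\min\{1,a/a_0\}.
\end{equation}
The same argument applies to the event that the Simes test rejects at level $a$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:U}}]
The upper bound is the inequality of \citet{hommel}. For the lower bound, let $L=\log m$ be large. Use the point core with
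\[
\eta=1/L,\qquad J=\lfloor L(L-10\log L)\rfloor,\qquad t_j=\varepsilon e^{-(j-1)/L}\quad(1\le j\le J).
\]
The p-values are exchangeable, and they satisfy (U$^*$) by Lemma \ref{lem:con}(a). We have $\varepsilon\ge1/(16L^5)$, so $mt_J\ge\varepsilon L^{10}\ge L^5/16$. Also $\beta_j\ge t_j(1-e^{-1/L})\ge t_j(1-1/L)/L$.

Condition on the core being selected in Step 3, with non-zero element $j$. Then $N(t_j)$ is binomial with mean
\[
mJ\beta_j\ge mt_j(1-1/L)J/L\ge L^3 .
\]
By Chebyshev's inequality, it falls below $1-1/L$ times its mean with probability at most $1/L$. Put $\lambda=(1-1/L)^2J/L$, which is at least $L-11\log L$ for large $L$. With probability at least $1-2/L$, some $j$ has $N(t_j)\ge\lambda mt_j$. For $r=N(t_j)$ we then have $p_{(r)}\le t_j\le r/(\lambda m)$, so the Simes test rejects at level $1/\lambda$. By the argument for \eqref{eq:scale},
\[
\err_{\rm U}(m,\alpha)\ge(1-2/L)\min\{1,\alpha\lambda\}\ge\Bigl(1-\frac{12\log L}{L}\Bigr)\min\{1,\alpha L\}.\qedhere
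\]
\end{proof}

\begin{proof}[{\bf Proof of the lower bound in Theorem \ref{thm:ranks}}]
Put $J=\lfloor n/3\rfloor$ and keep the ranks $r_j'=r_{J+j}$, $1\le j\le J$. Since successive ranks differ by a factor of at least two,
\[
2^J\le r_j'\le m2^{-J}.
\]
For the class (U), use the point core and put $\lambda=J$. For the other two classes, use the logarithmic core and put $\lambda=A\log^2J$. In both cases $\max_jW_j\ge\lambda$ always. For the logarithmic core this holds because some $j/J$ is within $1/J$ of $\zeta$, and $S(1/J)\ge\log^2J$.

Assume for the moment that
\begin{equation}\label{eq:large}
J\ge2,\qquad\lambda\ge4,\qquad2^{-J}\le\frac{\eta}{16JM}.
\end{equation}
Set $a_0=4/\lambda$ and $t_j=a_0r_j'/m$. Then $t_1\le2^{-J}\le\varepsilon$, so Lemma \ref{lem:con} applies. Moreover $\beta_j\ge t_j/2$.

Condition on the core being selected and on its value, and choose $j$ with $W_j\ge\lambda$. Then $N(t_j)$ is binomial with mean at least $m\lambda t_j/2=2r_j'$. By Chebyshev's inequality, $N(t_j)<r_j'$ has conditional probability at most $2/r_j'\le2^{1-J}$. Consequently
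\begin{equation}\label{eq:cross}
P\bigl(N(t_j)\ge r_j'\text{ for some }j\le J\bigr)\ge(1-\eta)(1-2^{1-J}),
\end{equation}
and this event is contained in $\mathcal C(a_0)$.

Now take $\eta=1/2$. There is an absolute $n_0$ such that \eqref{eq:large} holds for both cores when $n\ge n_0$. Then $P(\mathcal C(a_0))\ge1/4$, and $\lambda$ is at least an absolute multiple of $\Theta(n)$. The claim follows from \eqref{eq:scale}.

For $n<n_0$, start from independent p-values. A binomial variable with integer mean has that mean as its median \citep{js}, so $P(\mathcal C(1))\ge P(N(r_1/m)\ge r_1)\ge1/2$. By \eqref{eq:scale} we obtain $P(\mathcal C(a))\ge a/2$. This suffices because $\Theta(n)\le\Theta(n_0)$.
\end{proof}

\begin{proof}[{\bf Proof of the lower bound in Theorem \ref{thm:L}}]
Apply Theorem \ref{thm:ranks} with $a=\alpha$ and the ranks $2^{n-1},\dots,2,1$, where $n=1+\lfloor\log_2m\rfloor$. The Simes test rejects on $\mathcal C(\alpha)$, and $1+\log n\ge\log\log m>0$.
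\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:tdp}}]
Use the same ranks and the logarithmic core, now with $\eta=1/\log J$. Then $\lambda=(\log J)/C_1$, and \eqref{eq:large} holds for large $m$. On the event in \eqref{eq:cross}, choose such a $j$ and let $R=\{i:p_i\le t_j\}$. Then
\[
\#R\ge r_j'=mt_j/a_0\qquad\text{and}\qquad\#R\ge2^J\ge m^{1/3}/2 .
\]
If $a_0<\alpha$, take $u=\lceil mt_j/\alpha\rceil\le\#R$ in \eqref{eq:phi}. Every $i\in R$ has $h_\alpha p_i\le mt_j\le u\alpha$, so
\[
\phi_\alpha(R)\ge1-u+\#R\ge\#R-mt_j/\alpha\ge(1-a_0/\alpha)\,\#R .
\]
If $a_0\ge\alpha$, the same bound holds because $\phi_\alpha\ge0$. Since $a_0=4C_1/\log J$ and $\log J\sim\log\log m$, this bound and \eqref{eq:cross} give the result.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:tests}}]
By symmetry and monotonicity, the test rejects whenever $p_{(r)}<c_r$. Suppose that $n$ of its slopes at the ranks $1,2,4,\dots$ exceed some $a\in(0,1]$. Then it rejects on the event $\mathcal C(a)$ for these ranks. Theorem \ref{thm:ranks} gives $c\min\{1,a\Theta(n)\}\le\alpha<c$, and hence $a\le\alpha/\{c\Theta(n)\}<1$. In particular the $n$th largest slope is at most $1$. If it is positive, let $a$ increase to it.
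\end{proof}

\end{document}
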